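\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage{mathrsfs,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Oscillation and chaos of optimal controls for reflecting diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The drift bounded by $\kappa$ which maximizes (resp. minimizes) the
transition density of a reflecting diffusion at a target point is
determined by the Neumann problem for the HJB equation
$w_t=\frac12\Delta w\pm\kappa|\nabla w|$. We show that this equation
has arbitrarily complicated dynamics if the domain is suitably chosen
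and $\kappa$ is small relative to it. Every even vector field on the
sphere $S^{m-1}$, $m\ge3$, is, up to an arbitrarily small uniform
error, the law of motion of the normalized profile of $w$ in some
smooth bounded domain. The domain can be found in $\R^3$, in $\R^2$ if
$m=3$, and among the strictly convex domains of $\R^{m+1}$. It follows
that in every dimension $n\ge2$ there are domains in which the optimal
drift switches infinitely often as the horizon grows. For $n\ge3$
there is a single domain in which every binary switching pattern
occurs for some target. These domains can be taken convex for $n\ge4$
and $n\ge5$ respectively.
\end{abstract}

\noindent\textbf{Keywords:} Reflecting diffusion, Optimal transition
probability density, HJB equation, Phase transition, Realization of
vector fields, Neumann eigenfunctions.

\medskip
\noindent\textbf{MSC(2020):} Primary: 93E20, 35B40; Secondary: 60J60,
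35K58, 35P15, 37B10.

\section{Introduction}

Consider the problem of choosing a Borel vector field $b(t,x)$ with
$|b|\le\kappa$ so as to maximize (resp. minimize) the transition
density $q_b(0,x;T,y)$ of the normally reflecting diffusion
\begin{equation}
dX_t=b(t,X_t)\,dt+dB_t+dL_t
\end{equation}
in a domain $G\subset\R^n$, where the horizon $T$ and the target $y$
are given. Put $\beta=\kappa$ (resp. $\beta=-\kappa$), and let $w_y$
solve the Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}\label{eq:HJB}
\partial_tw=\tfrac12\Delta w+\beta|\nabla w|\ \text{ in }G,\qquad
\partial_\nu w=0\ \text{ on }\partial G,\qquad w(0,\cdot)=\delta_y .
\end{equation}
Qian and Xu \cite[Theorem 1]{QX} showed that the optimal density is
$w_y(T,x)$, and that it is attained by $b(s,x)=V_y(T-s,x)$, where
\begin{equation}\label{eq:V}
V_y(t,x)=\beta\,\frac{\nabla w_y(t,x)}{|\nabla w_y(t,x)|}.
\end{equation}
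Thus $V_y(t,\cdot)$ is the best drift when the remaining time is $t$.

Without a boundary, $V_y$ is radial and does not depend on $t$
\cite{QRZ}. A boundary changes this. The simulations in \cite{QX}
indicate that on the half-line the optimal drift goes through one phase
transition, after which it is constant. For general domains, \cite{QX}
identifies the nodal set of $\nabla w_y$ as the obstacle to a
description of the optimal control. The first question is whether the
picture on the half-line persists: does the optimal drift settle down
when the horizon is long?

We prove that it need not, even in convex domains, and that the phase
transitions may follow any pattern. From now on a \emph{domain} is a
bounded connected open set with $C^\infty$ boundary.

\begin{thm}\label{thm:1}
Consider either the maximization or the minimization problem.

\emph{(a)} Let $n\ge2$. There are a domain $G\subset\R^n$, strictly
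convex if $n\ge4$, balls $D,D'\subset G$, a unit vector $e$ and
constants $c,\kappa_0>0$ such that, for all $0<\kappa\le\kappa_0$ and
$y\in D'$, each of the inequalities
\[
e\cdot V_y(t,\cdot)\ge c\kappa\ \text{ on }D,\qquad
e\cdot V_y(t,\cdot)\le-c\kappa\ \text{ on }D
\]
holds for an unbounded set of times $t$.

\emph{(b)} Let $n\ge3$ and $0<\varepsilon<1$. There are a domain
$G\subset\R^n$, strictly convex if $n\ge5$, a ball $D\subset G$, a unit
vector $e$ and constants $c,\kappa_0,T_0>0$ with the following
property. For every $0<\kappa\le\kappa_0$ and every sequence
$\sigma_1,\sigma_2,\ldots\in\{-1,1\}$ there are a target $y\in G$ and
times $t_j$, with
$T_0/\kappa\le t_{j+1}-t_j\le(1+\varepsilon)T_0/\kappa$, such that
\[
\sigma_j\,e\cdot V_y(t,x)\ge c\kappa\qquad
\text{for }x\in D,\quad t_j\le t\le t_j+T_0/\kappa,\quad j\ge1 .
\]
\end{thm}

Replacing $G$ by $rG$ replaces $\kappa_0$ by $\kappa_0/r$, so such
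domains exist for any given $\kappa>0$.

Theorem \ref{thm:1} comes from a general phenomenon. Write
$\av f=|G|^{-1}\int_Gf$, and let $0=\lambda_0<\lambda_1\le\cdots$ be
the Neumann eigenvalues of $-\Delta$. We call $\Phi:\bar G\to\R^m$ an
\emph{eigenmap} of $G$ if its components form a basis of the eigenspace
of $\lambda_1$ and $\av{\Phi\otimes\Phi}=I$. Let $\Sp$ be the unit
sphere of $\R^m$. Let $\mathscr X$ be the space, with the uniform norm,
of continuous maps $Y:\Sp\to\R^m$ such that $\theta\cdot Y(\theta)=0$
and $Y(-\theta)=Y(\theta)$. On a compact subset of an open hemisphere
the last condition is no restriction.

\begin{thm}\label{thm:2}
Let $m\ge3$, and let either $n\ge3$ or $(n,m)=(2,3)$. For every
$Y\in\mathscr X$ and $\varepsilon>0$ there are a domain
$G\subset\R^n$, strictly convex if $n=m+1$, an eigenmap
$\Phi:\bar G\to\R^m$ and a constant $\mu>0$ with the following
properties. The values of $\Phi/|\Phi|$ are $\varepsilon$-dense in
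$\Sp$. For every compact $K\subset\{y\in G:\Phi(y)\ne0\}$ there are
$t_0,\kappa_0>0$ such that, if $y\in K$ and $0<|\beta|\le\kappa_0$,
then
\[
\Big\|\frac{w_y(t)-\av{w_y(t)}}{\varrho(t)}-\theta(t)\cdot\Phi\Big\|_{C^1(\bar G)}\le\varepsilon,
\qquad
\Big|\frac\mu\beta\,\theta'(t)-Y(\theta(t))\Big|\le\varepsilon
\]
for all $t\ge t_0$, where $\varrho(t)>0$, $\theta(t)\in\Sp$, and
$\theta(t_0)$ is within $\varepsilon$ of $\Phi(y)/|\Phi(y)|$.
\end{thm}

We do not know whether Theorem \ref{thm:1}(b) holds in the plane, or
whether the dimensions required for convexity can be lowered.

Earlier work on the large time behaviour of such Neumann problems
establishes convergence to a constant. For $u_t=\Delta u+a|\nabla u|^p$
in convex domains, Benachour and Dabuleanu \cite{BD} proved this for
$p\ge1$, and showed that $\nabla u$ vanishes in finite time if $p<1$.
Dom\'inguez-de-Tena and Souplet \cite{DS} obtained the optimal
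exponential rate for $p>1$ in all domains. The periodic problem with
$p=1$ is treated in \cite{BGL}. The drift \eqref{eq:V} does not depend
on the limiting constant, but on the shape of the decaying remainder.
Theorem \ref{thm:2} shows that at the borderline exponent $p=1$ this
shape need not converge.

The idea of producing prescribed dynamics by perturbing an operator
with a multiple eigenvalue belongs to the realization method of
Pol\'a\v cik; see \cite{P95,DP,PR}. In those works the nonlinearity
$f(x,u,\nabla u)$ is designed for the vector field to be realized.
Here the equation has constant coefficients, the initial data are
Dirac masses, and the vector field has to be encoded in the shape of
$G$. We also mention that optimal policies of finite Markov decision
processes have long been known to oscillate in some examples; see
\cite{Br}.

In \S\ref{sec:2} we derive an equation of motion for the profile of
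$w_y$, and reduce both theorems to a statement about Neumann
eigenfunctions, Proposition \ref{prop}. In \S\ref{sec:3} we prove that
statement without the convexity requirement, using thin neighbourhoods
of the graphs of polytopes. In \S\ref{sec:4} we prove it for convex
domains, which are flat and slightly bent ellipsoids.

\section{Optimal drifts over long horizons}\label{sec:2}

For $U\in H^1(G;\R^m)$ and $a\in\R^m$ define
\[
F_U(a)=\av{U\,|\nabla(a\cdot U)|}\in\R^m,\qquad
\|U\|^2=\av{|\nabla U|^2+|U|^2}.
\]
For a matrix $A$ and $|a|=1$ we have
\begin{equation}\label{eq:F}
F_{AU}(a)=AF_U(A^{T}a),\qquad
|F_U(a)-F_{U'}(a)|\le(\|U\|+\|U'\|)\,\|U-U'\| .
\end{equation}
The tangential part of $F:\Sp\to\R^m$ is
$F^{\tan}(\theta)=F(\theta)-(\theta\cdot F(\theta))\theta$. Clearly
$F_U^{\tan}\in\mathscr X$. For a nonzero vector $v$ we write
$[v]=v/|v|$.

Let $P_t$ be the Neumann semigroup of $\frac12\Delta$, with kernel
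$p_t$. The solution of \eqref{eq:HJB} is given by
\begin{equation}\label{eq:mild}
w_y(t)=p_t(\cdot,y)+\beta\int_0^tP_{t-s}|\nabla w_y(s)|\,ds .
\end{equation}

\begin{lem}\label{lem:red}
Let $\Phi$ be an eigenmap of $G$ and let $K\subset\{\Phi\ne0\}$ be
compact. There are $C,\alpha,\kappa_0>0$ such that, for
$|\beta|\le\kappa_0$, $y\in K$ and $t\ge1$,
\[
w_y(t)=\av{w_y(t)}+\varrho(t)\big(\theta(t)\cdot\Phi+v(t)\big),
\]
where $\varrho>0$, the vector $\theta\in\Sp$ is continuous in $(t,y)$,
$|\theta(1)-[\Phi(y)]|\le C|\beta|$, and
\begin{equation}\label{eq:red}
\|v(t)\|_{C^1}\le C(e^{-\alpha t}+|\beta|),\qquad
|\theta'-\beta F_\Phi^{\tan}(\theta)|\le C|\beta|(e^{-\alpha t}+|\beta|).
\end{equation}
\end{lem}

\begin{proof}
On bounded time intervals we have the classical estimate
$p_t(x,y)+t^{1/2}|\nabla_xp_t(x,y)|\le Ck_t(x-y)$, where $k_t$ is a
Gaussian density with variance proportional to $t$ (see e.g.
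\cite{Mo}). Hence the Picard iteration for \eqref{eq:mild} converges
and gives $|\nabla w_y(t,x)|\le Ct^{-1/2}k_t(x-y)$ for $|\beta|\le1$.
In particular $w_y(t)=p_t(\cdot,y)+O(\beta)$ in $C^1(\bar G)$ for
$\frac12\le t\le1$. The map $y\mapsto\nabla p_\cdot(\cdot,y)$ is
continuous into $L^1((0,T)\times G)$ for every $T$. By Gronwall's
inequality, so is $y\mapsto\nabla w_y$.

Let $a(t)=\av{w_y(t)\Phi}$. Then
\begin{equation}\label{eq:a}
a'=-\tfrac12\lambda_1a+\beta\av{\Phi|\nabla w_y|},\qquad a(0)=\Phi(y)/|G|,
\end{equation}
so $a$ is continuous in $(t,y)$. Let $\Pi'$ be the orthogonal
projection which removes the constants and the components of $\Phi$.
Put $\varrho=|a|$, $\theta=[a]$ and $v=\Pi'w_y/\varrho$. For small
$\beta$ and $\frac12\le t\le1$ we have $\varrho\ge1/C_0$,
$\|v\|_{C^1}\le C_0$ and $\theta=[\Phi(y)]+O(\beta)$.

Let $\alpha=(\lambda_{m+1}-\lambda_1)/4>0$. The kernel estimate and the
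spectral theorem give
\[
\|P_t\Pi'f\|_{C^1}\le C(1+t^{-1/2})e^{-(\lambda_1/2+2\alpha)t}\|f\|_\infty .
\]
Suppose that $\varrho>0$ and $\|v\|_{C^1}\le L$ on $[\frac12,t)$, where
$t\ge1$. By \eqref{eq:a}, on this interval
$|(\log\varrho)'+\lambda_1/2|\le C|\beta|(1+L)\le\alpha$, provided that
$\beta$ is small in terms of $L$. Thus
$\varrho(s)\le e^{(\lambda_1/2+\alpha)(t-s)}\varrho(t)$ for
$\frac12\le s\le t$. So $\varrho(t)>0$, and Duhamel's formula from time
$\frac12$ yields
\[
\|v(t)\|_{C^1}\le C_1e^{-\alpha t}+C_1|\beta|(1+L),
\]
with $C_1$ independent of $L$. Take $L=C_0+C_1+1$ and then $\kappa_0$
small. The right side is less than $L$, so by continuity the estimate
holds for all $t\ge1$. Finally, by \eqref{eq:a}, $\theta'$ is the
tangential part of $\beta\av{\Phi|\nabla(\theta\cdot\Phi+v)|}$, which
gives the second inequality in \eqref{eq:red}.
\end{proof}

The main task is therefore to find out which vector fields
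$F_\Phi^{\tan}$ can occur. The answer is the following proposition,
proved in \S\ref{sec:3} and \S\ref{sec:4}.

\begin{prop}\label{prop}
Let $m,n$ be as in Theorem \ref{thm:2}. Let $Y\in\mathscr X$, let
$\gamma:[0,1]\to\Sp$ be continuous, and let $\zeta\in\Sp$ and $\eta>0$.
There is a domain $G\subset\R^n$, strictly convex if $n=m+1$, with an
eigenmap $\Phi:\bar G\to\R^m$ such that
\begin{enumerate}
\item[\emph{(i)}] $|\mu F_\Phi^{\tan}-Y|<\eta$ on $\Sp$ for some $\mu>0$;
\item[\emph{(ii)}] there is a continuous path $y:[0,1]\to G$ along which
$\Phi\neq0$ and $|[\Phi(y(s))]-\gamma(s)|<\eta$;
\item[\emph{(iii)}] there are $x_0\in G$ and a unit vector $e\in\R^n$ with
$\partial_e\Phi(x_0)\ne0$ and $|[\partial_e\Phi(x_0)]-\zeta|<\eta$.
\end{enumerate}
\end{prop}

\subsection*{Proof of Theorem \ref{thm:2}}

Apply Proposition \ref{prop} with $\eta=\varepsilon/2$ and a curve
$\gamma$ whose image is $\eta$-dense. In Lemma \ref{lem:red} choose
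first $t_0$ large and then $\kappa_0$ small, and note that
$|\theta(t_0)-\theta(1)|\le C|\beta|t_0$. \qed

\subsection*{Proof of Theorem \ref{thm:1}}

Take $m=\max(3,n-1)$ in (a) and $m=\max(4,n-1)$ in (b), and put
$k=m-2$. The formula
\[
\theta=\big[(p_1,\dots,p_{k-1},\,e^{p_k}\cos2\pi\varphi,\,e^{p_k}\sin2\pi\varphi,\,1)\big],
\qquad(\varphi,p)\in\R/\mathbb Z\times\R^k,
\]
defines coordinates on an open subset of a hemisphere. A smooth vector
field in these coordinates agrees with an element $Y$ of $\mathscr X$
on as large a compact set as we wish.

Once $Y,\gamma,\zeta$ and a small $\eta$ have been specified, we apply
Proposition \ref{prop} to $(\operatorname{sgn}\beta)Y$. We then apply
Lemma \ref{lem:red}, with $K$ a small compact neighbourhood of the path
$y(\cdot)$. For $t_0$ large and $\kappa_0$ small, in the slow time
$\tau=\kappa(t-t_0)/\mu\ge0$ we have
\begin{equation}\label{eq:pseudo}
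|d\theta/d\tau-Y(\theta)|\le2\eta .
\end{equation}
Moreover $\theta(t_0)$ is within $2\eta$ of $\gamma(s)$ for all targets
near $y(s)$.

Let $c_0>0$ be fixed before $\eta$, and let $\eta<c_0/2$. If
$|\theta\cdot\zeta|\ge c_0$, then by (iii) the number
$\theta\cdot\partial_e\Phi(x_0)$ has the sign of $\theta\cdot\zeta$ and
has modulus at least $\frac12c_0|\partial_e\Phi(x_0)|$. Replace $e$ by
$-e$ if $\beta<0$. By \eqref{eq:red}, for $t_0$ large and $\kappa_0$
small there are a ball $D\ni x_0$ and $c>0$ such that, for $t\ge t_0$,
\begin{equation}\label{eq:obs}
\pm\,\theta(t)\cdot\zeta\ge c_0\quad\Longrightarrow\quad
\pm\,e\cdot V_y(t,\cdot)\ge c\kappa\ \text{ on }D .
\end{equation}

(a) Let $Y$ be given by $\dot\varphi=1$, $\dot p=-p$ for $|p|\le2$. Let
$\gamma$ be a constant curve with $p=0$, and let $\zeta$ be the
$(m-1)$-th coordinate vector. Let $D'$ be a small ball about $y(0)$.
For small $\eta$, a solution of \eqref{eq:pseudo} cannot leave
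$\{|p|\le1\}$, and it satisfies $\dot\varphi\ge\frac12$. So
$\sin2\pi\varphi$ takes both values $\pm1$ at arbitrarily large times.
At these times $\pm\theta\cdot\zeta\ge c_0$ with an absolute constant
$c_0$, and \eqref{eq:obs} applies.

(b) We use a horseshoe, through the path-stretching argument of
\cite{KY}. Now $k\ge2$. On the boxes
$\mathcal R_{\pm1}=\{\frac13\le\pm p_1\le\frac23,\ |p_i|\le1\text{ for }i\ge2\}$
define
\[
\mathcal H(p)=\big(9(p_1\mp\tfrac12),\ \tfrac14p_2\pm\tfrac12,\ \tfrac14p_3,\dots,\tfrac14p_k\big).
\]
The two images are disjoint boxes. By shrinking, translating and
expanding the boxes while keeping them disjoint, we extend $\mathcal H$
to the time-one map of a compactly supported smooth field
$Z(\varphi,p)$. We may take $Z$ to be $1$-periodic in $\varphi$ and to
vanish for $\varepsilon/4\le\varphi\le1$. Let $Y$ be given by
$\dot\varphi=1$, $\dot p=Z(\varphi,p)$ on a compact neighbourhood of
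the support of $Z$ and of $\R/\mathbb Z\times[-2,2]^k$. Let $\gamma(s)$
be the point $\varphi=-\frac12$, $p=(2s-1,0,\dots,0)$, and let $\zeta$
be the first coordinate vector.

For the target $y(s)$, let $p^j(s)$ be the value of $p$ when the lifted
angle $\varphi$ first reaches the integer $j\ge0$. The function $p^0$
is continuous and lies within $C\eta$ of $(2s-1,0,\dots,0)$. Suppose
that $p^0,\dots,p^j$ take values in $\mathcal R_1\cup\mathcal R_{-1}$
on some interval of $s$. By \eqref{eq:pseudo} and Gronwall's
inequality, $p^{j+1}$ is then defined and continuous on this interval,
$|\dot\varphi-1|\le C\eta$ until $\varphi=j+1$, and
\begin{equation}\label{eq:step}
|p^{j+1}-\mathcal H(p^j)|\le C\eta,\qquad
|p-p^{j+1}|\le C\eta\ \text{ while }j+\varepsilon/4\le\varphi\le j+1 .
\end{equation}
Here $C$ depends only on $Y$. Let $C\eta<\frac1{10}$, and put
$\sigma_0=1$.

There is a closed interval $I_0$ which $p^0$ maps to a path in
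$\mathcal R_{\sigma_0}$ joining the faces $|p_1|=\frac13$ and
$|p_1|=\frac23$. Suppose that $I_j$ has the same property for $p^j$ and
$\mathcal R_{\sigma_j}$. By \eqref{eq:step}, on $I_j$ the first
coordinate of $p^{j+1}$ takes values below $-1$ and above $1$, while
the other coordinates stay in $[-1,1]$. Hence some closed interval
$I_{j+1}\subset I_j$ has the property for $p^{j+1}$ and
$\mathcal R_{\sigma_{j+1}}$.

Choose $s\in\bigcap_jI_j$ and $y=y(s)$. Let $t_j$ be the time at which
$\varphi=j-1+\varepsilon/4$. From then until $\varphi=j$ we have
$\sigma_jp_1\ge\frac15$ and $p\in[-2,2]^k$, so that
$\sigma_j\theta\cdot\zeta\ge c_0$ with $c_0$ depending only on $k$.
This phase lasts at least $T_0/\kappa$, where
$T_0=\mu(1-\varepsilon/4)/(1+C\eta)$. For small $\eta$ we also have
$\kappa(t_{j+1}-t_j)\le\mu/(1-C\eta)\le(1+\varepsilon)T_0$. The claim
follows from \eqref{eq:obs}. \qed

\section{Thin networks}\label{sec:3}

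In this section we prove Proposition \ref{prop} without the convexity
assertion.

\subsection{Making an eigenvalue multiple}

Both of our constructions first give $m$ nearly equal eigenvalues. To
make them equal we use the following version of the stability argument
of Colin de Verdi\`ere \cite{CdV}. Let $\mathscr B$ be the closed unit
ball of the space of symmetric $m\times m$ matrices.

\begin{lem}\label{lem:mult}
For small $\delta>0$ and $S\in\mathscr B$, let $G_{\delta,S}$ be a
domain and let $U=U_{\delta,S}\in H^1(G_{\delta,S};\R^m)$. Assume that,
for fixed $\delta$, the domains are images of one domain under
diffeomorphisms which are $C^1$-continuous in $S$, and that the
pull-back of $U$ is $H^1$-continuous in $S$. Fix $\lambda>0$ and put
\[
Q(u,v)=\av{\nabla u\cdot\nabla v-\lambda uv},\qquad
r(\delta,S)=\sup_{\|v\|\le1}|Q(U,v)| .
\]
Suppose that, for some positive $\epsilon_\delta\to0$ and uniformly in
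$S$,
\[
\liminf_{\delta\to0}\lambda_{m+1}>\lambda,\quad
\av{U\otimes U}\to I,\quad r=O(\epsilon_\delta),\quad
Q(U_i,U_j)=\epsilon_\delta(S_{ij}+o(1)).
\]
Then there are $S_\delta\to0$ such that, for small $\delta$,
$G_{\delta,S_\delta}$ has an eigenmap
$\Phi_\delta=A_\delta(U+E_\delta)$, with matrices $A_\delta\to I$ and
$\|E_\delta\|\le Cr(\delta,S_\delta)$.
\end{lem}

\begin{proof}
Let $\Pi$ be the spectral projection for a small fixed interval about
$\lambda$. If $u$ has coefficients $u_k$ in an orthonormal eigenbasis,
then
\[
\sup_{\|v\|\le1}Q(u,v)^2=\sum_k\frac{(\lambda_k-\lambda)^2}{1+\lambda_k}u_k^2 .
\]
Hence $E=\Pi U-U$ satisfies $\|E\|\le Cr$, and the components of
$\Pi U$ are linearly independent. The interval is separated from
$\lambda_0$ and $\lambda_{m+1}$, so it contains exactly
$\lambda_1,\dots,\lambda_m$. In particular $\Pi$ is continuous in $S$.
The matrix
\[
\Theta(S)_{ij}=Q(\Pi U_i,\Pi U_j)=Q(U_i,U_j)-Q(E_i,E_j)
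\]
equals $\epsilon_\delta(S+o(1))$. By Brouwer's theorem, the map
$S\mapsto S-\Theta(S)/\epsilon_\delta$ has a fixed point
$S_\delta=o(1)$. There $Q$ vanishes on the range of $\Pi$, which means
that $\lambda_1=\dots=\lambda_m=\lambda$. Take
$A_\delta=\av{\Pi U\otimes\Pi U}^{-1/2}$.
\end{proof}

\subsection{Weighted graphs}

We shall twice use the following consequence of the Hahn--Banach
theorem. If a linear subspace of $\mathscr X$ is not dense, then it is
annihilated by a nonzero $\R^m$-valued measure $\nu$ on $\Sp$ which is
\emph{even and tangent}. This means that $\nu$ is invariant under
$\theta\mapsto-\theta$ and that $\theta\cdot d\nu(\theta)=0$. For such
a measure $\int F^{\tan}\cdot d\nu=\int F\cdot d\nu$.

\begin{lem}\label{lem:cos}
The tangential parts of the finite sums
\begin{equation}\label{eq:Fstar}
F_*(\theta)=\sum_k\alpha_kv_k\,|\xi_k\cdot\theta|,\qquad
\alpha_k>0,\quad v_k,\xi_k\in\Sp,\quad v_k\cdot\xi_k=0,
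\end{equation}
are dense in $\mathscr X$.
\end{lem}

\begin{proof}
These sums form a linear space, because $v_k$ may be replaced by
$-v_k$. Let $\nu$ be an even tangent measure which annihilates them,
and put $\Xi(\xi)=\int|\xi\cdot\theta|\,d\nu(\theta)$. This Lipschitz
vector field is orthogonal to every $v\perp\xi$. So
$\Xi(\xi)=\chi(\xi)\xi$ with $\chi$ homogeneous of degree $0$, and
$\dv\Xi=m\chi$. On the other hand
$\dv\Xi=\int\operatorname{sgn}(\xi\cdot\theta)\,\theta\cdot d\nu=0$ in
the sense of distributions. Thus $\Xi=0$. The cosine transform is
injective on even measures \cite[\S3.5]{Sch}, so $\nu=0$.
\end{proof}

A \emph{weighted graph} $\Gamma$ is a finite connected metric graph
with a measure which is a positive constant multiple of length on each
edge. Let $\av\cdot_\Gamma$ be the average with respect to this
measure, and let $H^1(\Gamma)$ consist of the continuous functions with
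square integrable derivative. The form $\av{u'v'}_\Gamma$ defines
eigenvalues and eigenmaps, and $F_\Phi$ is defined as before.

\begin{lem}\label{lem:graph}
Given $Y,\gamma,\zeta,\eta$, there is a weighted graph $\Gamma$ with an
eigenmap $\Phi:\Gamma\to\R^m$ which satisfies (i)--(iii), where
$\partial_e$ is a derivative along an edge. It consists of the graph of
a convex $m$-polytope $P$, with one pendant edge attached at each
vertex $p$. The matrices $\Phi(p)\otimes\Phi(p)$ span the symmetric
matrices. The path in (ii) lies in the graph of $P$, and the point in
(iii) is the midpoint of an edge of $P$.
\end{lem}

\begin{proof}
Choose $F_*$ as in \eqref{eq:Fstar} with $|F_*^{\tan}-Y|<\eta/2$. By
adding a small term and perturbing, we may assume that $\xi_1=\zeta$
and that the $v_k$ are distinct. For large $N$, take a finite
$1/N$-dense subset of $\Sp$ which avoids the $v_k$. Add the points
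$p_k^\pm=v_k\cos t\pm\xi_k\sin t$, and let $P$ be the convex hull. If
$t>0$ is small, the function $p\mapsto v_k\cdot p$ is maximal at
exactly the two vertices $p_k^\pm$, so they span an edge. For large $N$
the origin is interior to $P$, and the matrices $p\otimes p$ span the
symmetric matrices.

Let $H$ be minus the Hessian, at $(1,\dots,1)$, of the function
\[
(x_p)\longmapsto\operatorname{vol}\{\xi:\ p\cdot\xi\le x_p\text{ for all vertices }p\}.
\]
We use a theorem of Izmestiev \cite[Theorem 2.4 and its proof]{Iz},
due to Lov\'asz \cite{Lo} for $m=3$. It states that for $p\ne q$ the
number $c_{pq}=-H_{pq}$ is positive if $pq$ is an edge and zero
otherwise, that $H$ has exactly one negative eigenvalue, counted with
multiplicity, and that $\ker H=\{(a\cdot p)_p:a\in\R^m\}$.

By Euler's identity, $\pi_p=-\sum_qH_{pq}$ is $m-1$ times the area of
the facet with normal $p$ of the polar polytope. So $\pi_p>0$. As
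$N\to\infty$ the polar polytopes converge to the unit ball, and their
surface area measures converge weakly. Therefore
\begin{equation}\label{eq:iso}
\sum_p\pi_p\,p\otimes p\Big/\sum_p\pi_p\longrightarrow I/m .
\end{equation}

Fix $P$, and let $\tau>0$ be small. Give the edge $p_k^+p_k^-$ the
length $\tau\alpha_k/(c_{p_k^+p_k^-}\sin2t)$. Give all other edges,
including the pendant ones, the length $\tau^2$. With $\ell_{pq}$ the
length of $pq$, define the weights of $pq$ and of the pendant edge at
$p$ by
\[
\omega_{pq}=c_{pq}\sin\ell_{pq},\qquad
\omega_p\tan(\tau^2)=\pi_p-\sum_{q\sim p}c_{pq}(1-\cos\ell_{pq})>0 .
\]
With respect to the form $\int_\Gamma(f'^2-f^2)$, the space
$H^1(\Gamma)$ is the orthogonal direct sum of two subspaces. The first
consists of the functions which vanish at the vertices of $P$. On it
the form is positive definite, since all lengths are less than $\pi/2$.
The second consists of the edgewise solutions of $f''+f=0$ with $f'=0$
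at the free ends. On it, integration by parts shows that the form
equals
\begin{align*}
&\sum_{pq}c_{pq}\big((f_p^2+f_q^2)\cos\ell_{pq}-2f_pf_q\big)
-\sum_p\omega_p\tan(\tau^2)f_p^2\\
&\qquad=\sum_{pq}c_{pq}(f_p-f_q)^2-\sum_p\pi_pf_p^2
=\sum_{p}\sum_{q}H_{pq}f_pf_q ,
\end{align*}
where $\sum_{pq}$ runs over the edges of $P$. So the form has index $1$
and nullity $m$. Hence $\lambda_1(\Gamma)=1$ has multiplicity $m$, and
a basis of its eigenspace is given by the components of the solution
$\Psi$ with $\Psi(p)=p$. On the edge $pq$,
\begin{equation}\label{eq:edge}
\Psi(s)=\frac{p\sin(\ell_{pq}-s)+q\sin s}{\sin\ell_{pq}} .
\end{equation}

The contribution of this edge to $\int_\Gamma\Psi|\theta\cdot\Psi'|$ is
\[
\tfrac12c_{pq}\ell_{pq}(p+q)\,|\theta\cdot(p-q)|+O(\ell_{pq}^3),
\]
and that of a pendant edge is $O(\tau^2)$. Thus
$\tau^{-1}\int_\Gamma\Psi|\theta\cdot\Psi'|\to F_*(\theta)$ uniformly
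as $\tau\to0$. Also $\av{\Psi\otimes\Psi}_\Gamma$ tends to the left
side of \eqref{eq:iso}. By \eqref{eq:F}, the eigenmap
$\Phi=\av{\Psi\otimes\Psi}_\Gamma^{-1/2}\Psi$ satisfies (i) if $N$ is
large and then $\tau$ is small. It satisfies (iii), because $\Psi'$ is
a nonzero multiple of $\zeta$ at the midpoint of $p_1^+p_1^-$.

For (ii), choose vertices within $1/N$ of the points $\gamma(i/N)$. Any
vertex $q$ is joined to any other vertex $p$ by an edge path along
which the scalar product with $p$ increases. All vertices of this path
lie within $|p-q|$ of $p$. Join consecutive chosen vertices in this
way. By \eqref{eq:edge}, the resulting path satisfies (ii) for large
$N$.
\end{proof}

\subsection{From graphs to domains}

We now thicken $\Gamma$. The estimates are of the kind used in
\cite{KZ,RS}.

The graph $\Gamma$ embeds in $\R^n$ if $n\ge3$, and in $\R^2$ if $m=3$.
Take an embedding by smooth arcs which are straight near their ends.
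After shrinking it and adding meanders, each arc has the prescribed
length. Around an edge of weight $\omega$ place a tube of radius
$\delta\omega^{1/(n-1)}$, shortened by $O(\delta)$ at both ends. At
each vertex, including the free ends, join or close the tubes smoothly
by a \emph{junction}, the dilate by $\delta$ of a fixed connected
Lipschitz set. We do this so that the resulting domain contains a
$c\delta$-neighbourhood of $\Gamma$.

Let $\epsilon_\delta=\delta^{1/2}$ and $\lambda=1$, and let $Q_\Gamma$
be the form $\av{u'v'-uv}_\Gamma$. If the pendant edge at $p$ is
stretched by a factor $1+t$ and $\Phi$ is carried along, then the
matrix $Q_\Gamma(\Phi_i,\Phi_j)$, which is zero at $t=0$, changes to
first order by a negative multiple of
$t\int(\Phi'\otimes\Phi'+\Phi\otimes\Phi)\,ds$. The integral is over
that edge, and is a positive multiple of $\Phi(p)\otimes\Phi(p)$. Hence
there are linear functions $t_p(S)$ such that stretching by the factors
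$1+\epsilon_\delta t_p(S)$ produces the matrix
$\epsilon_\delta S+O(\delta)$.

Let $G_{\delta,S}$ be the domain with these pendant lengths, obtained
by adjusting the straight terminal parts of the tubes. On each tube let
$U$ be $\Phi$, as a function of the affinely rescaled arc length. On
each junction let $U$ be constant. In tube coordinates the metric
differs from a product by $O(\delta)$, and the junctions have relative
volume $O(\delta)$. Therefore
\[
\av{U\otimes U}\to I,\qquad Q(U_i,U_j)=\epsilon_\delta S_{ij}+O(\delta).
\]

Given $v\in H^1(G_{\delta,S})$, take its averages over the
cross-sections of each tube. By the Poincar\'e inequality they differ
from $v$ by $O(\delta)\|v\|$ in the normalized $L^2$ norm. By the
rescaled trace and Poincar\'e inequalities, their end values differ
from the averages over the adjacent junctions by
$O(\delta^{1/2})\|v\|$. In particular the latter averages are
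$O(\|v\|)$, and the junctions contribute $O(\delta)\|v\|^2$ to
$\av{v^2}$. Remove the discrepancies at the ends by adding an affine
function on each edge. This defines a linear map
$v\mapsto\bar v\in H^1(\Gamma)$ with
\begin{gather*}
\av{\bar v'^2}_\Gamma\le\av{|\nabla v|^2}+C\epsilon_\delta\|v\|^2,\qquad
\big|\av{\bar v^2}_\Gamma-\av{v^2}\big|\le C\epsilon_\delta\|v\|^2,\\
|Q(U,v)-Q_\Gamma(\Phi,\bar v)|\le C\epsilon_\delta\|v\| .
\end{gather*}
The first two inequalities and the min-max principle give
$\liminf\lambda_{m+1}\ge\lambda_{m+1}(\Gamma)>1$. The third gives
$r=O(\epsilon_\delta)$, because $Q_\Gamma(\Phi,\bar v)=0$.

Lemma \ref{lem:mult} now provides eigenmaps
$\Phi_\delta=A_\delta(U+E_\delta)$ with $\|E_\delta\|\to0$. By
\eqref{eq:F}, $F_{\Phi_\delta}\to F_\Phi$ uniformly on $\Sp$, so (i)
holds for small $\delta$.

Next, translate the graph of $P$ by vectors $z$ with $|z|<c\delta$. The
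mean over $z$ of the integral of $|E_\delta|^2+|\nabla E_\delta|^2$
along the translate is at most $C\|E_\delta\|^2$. By the
one-dimensional Sobolev inequality, $\sup|E_\delta|\le C\|E_\delta\|$
on some translate. This gives (ii).

Finally, the tube over a short fixed interval about the midpoint in
Lemma \ref{lem:graph} has relative volume bounded below. So it contains
points at which $\nabla E_\delta\to0$, and (iii) follows. This proves
Proposition \ref{prop} apart from convexity. \qed

\section{Convex domains}\label{sec:4}

Let $m\ge3$ and $n=m+1$. We write points as $(x,z)\in\R^m\times\R$. In
this section $\nabla$ and $\Delta$ act on $x$ only, $r=|x|$, and $B$ is
the unit ball of $\R^m$. For $g\in C_c^\infty(B)$ put
\[
s=z-g(x),\qquad\Omega=\{|x|^2+s^2<1\}.
\]
If $g$ is small in $C^2$, then $\Omega$ is strictly convex. Our domains
will be linear images of $\Omega$ which are thin in the $z$ direction.
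Central symmetry forces $F_\Phi=0$ when $g=0$, and we shall compute the
first nonzero term.

\subsection{The limit problem}

Averages $\av\cdot$ are now taken over $\Omega$. Let $H_0$ be the
subspace of $H^1(\Omega)$ of functions independent of $z$. On $H_0$ the
average is the normalized integral against $h(x)=\sqrt{1-r^2}$, for any
$g$. Let $\lambda$ be the first positive eigenvalue of the form
$\av{|\nabla u|^2}$ on $H_0$.

\begin{lem}\label{lem:base}
We have $\lambda\ge m$. The eigenspace of $\lambda$ consists of the
functions $u_a=a\cdot\Phi_0$, $a\in\R^m$, where
$\Phi_0(x)=f(r)x/r$ is analytic on $\bar B$, $f>0$ on $(0,1]$, and
$f'>0$ on $[0,1)$.
\end{lem}

\begin{proof}
Take $g=0$. By the min-max principle, $\lambda$ is at least the first
positive Neumann eigenvalue of the unit ball of $\R^{m+1}$. The
eigenfunctions of the latter are radial multiples of spherical
harmonics of degree one, and their angular energy alone gives the lower
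bound $m$.

For spherical harmonics of degree $k$, our radial equation with
eigenvalue $\lambda'$ is
\begin{equation}\label{eq:ode}
f''+\Big(\frac{m-1}r-\frac r{1-r^2}\Big)f'-\frac{k(k+m-2)}{r^2}f+\lambda'f=0 .
\end{equation}
The exponents at $r=1$ are $0$ and $\frac12$. The natural boundary
condition $hf'\to0$ selects the first. So $f$ is analytic at $1$, with
$f(1)\ne0$ and $f'(1)=0$.

The lowest eigenvalue increases strictly with $k$. If $k=0$ and $f$ is
not constant, then $f'$ solves the equation for $k=1$ with the
additional positive potential $(1+r^2)/(1-r^2)^2$. Hence the Rayleigh
quotient of $f'(r)x_1/r$ is less than $\lambda'$. It follows that
$\lambda$ occurs only for $k=1$, as the simple lowest eigenvalue, and
that $f>0$ on $(0,1]$ and $f'(0)>0$.

Finally $(hr^{m-1}f')'=hr^{m-1}((m-1)r^{-2}-\lambda)f$ is first
positive and then negative, while $hr^{m-1}f'$ vanishes at both ends.
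So $f'>0$ on $(0,1)$.
\end{proof}

Normalize $\Phi_0$ by $\av{\Phi_0\otimes\Phi_0}=I$. For $a\in\Sp$,
\begin{equation}\label{eq:grad}
|\nabla u_a|^2=(f/r)^2\big(1-(a\cdot[x])^2\big)+f'^2\,(a\cdot[x])^2 .
\end{equation}
As $m\ge3$, the function $1/|\nabla u_a|$ is integrable. By rotation
invariance these functions are uniformly integrable for $a\in\Sp$. Put
\[
n_a=[\nabla u_a],\qquad Q_0(u,v)=\av{\nabla u\cdot\nabla v-\lambda uv}.
\]
As functions of $x$, $u_a$ is odd, while $\nabla u_a$ and $n_a$ are
even.

Let $M(x)$ be a bounded symmetric matrix field on $B$. Since $\lambda$
has no even eigenfunction, there is a unique even function
$\psi_a^M=a\cdot\Psi^M\in H_0$ such that
\begin{equation}\label{eq:psi}
Q_0(\psi_a^M,v)=\av{M\nabla u_a\cdot\nabla v}\qquad\text{for all even }v\in H_0 .
\end{equation}
For $a\in\Sp$ define
\begin{equation}\label{eq:T}
\mathcal T_M(a)=\av{\Psi^M|\nabla u_a|
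+\Phi_0\;n_a\cdot\big(\nabla\psi_a^M-\tfrac12M\nabla u_a\big)} .
\end{equation}
This is continuous and even in $a$, and linear in $M$. It vanishes if
$M$ is even in $x$.

\begin{lem}\label{lem:exp}
Let $g\in C_c^\infty(B)$ and $M=\nabla g\otimes\nabla g$. For small
$\delta>0$ there is an invertible linear image $G_\delta$ of $\Omega$
with an eigenmap $\Phi_\delta$ such that, as $\delta\to0$, the
pull-back of $\Phi_\delta$ tends to $\Phi_0$ in $H^1(\Omega)$, and
$\delta^{-2}F_{\Phi_\delta}\to\mathcal T_M$ uniformly on $\Sp$.
\end{lem}

\begin{proof}
\emph{Correctors.} The function
$\omega_a=-(\Delta+\lambda)u_a=-x\cdot\nabla u_a/(1-r^2)$ is smooth on
$\bar B$ and odd. Let
\[
u_a^1=s\,\nabla g\cdot\nabla u_a+\tfrac12s^2\omega_a,\qquad
Z_a=\partial_zu_a^1=\nabla g\cdot\nabla u_a+s\,\omega_a .
\]
The vector field $(\nabla u_a,Z_a)$ has divergence $-\lambda u_a$. On
$\partial\Omega$ its scalar product with the normal $(x-s\nabla g,s)$
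is $x\cdot\nabla u_a+s^2\omega_a=0$. Therefore
\begin{equation}\label{eq:cell}
Q_0(u_a,v)+\av{Z_a\,\partial_zv}=0\qquad\text{for all }v\in H^1(\Omega).
\end{equation}
Up to terms which are odd in $s$, we have
$\nabla u_a^1=-M\nabla u_a+\frac12s^2\nabla\omega_a$. So for
$v\in H_0$,
\begin{equation}\label{eq:u1}
Q_0(u_a^1,v)=-\av{M\nabla u_a\cdot\nabla v}
+\tfrac12\av{s^2(\nabla\omega_a\cdot\nabla v-\lambda\omega_av)} .
\end{equation}
For $v=u_{a'}$ this is symmetric in $(a,a')$, since the last term is a
multiple of $a\cdot a'$ by rotation invariance.

The Jacobian $D\Phi_0$ is symmetric and positive definite in $B$. Hence
the linear map $J(\Sigma)=\av{D\Phi_0\,\Sigma\,D\Phi_0}$ on symmetric
matrices satisfies $\operatorname{tr}(\Sigma J(\Sigma))>0$ for
$\Sigma\ne0$, and is invertible. Choose $\Sigma_0$ with
$a\cdot J(\Sigma_0)a'=-Q_0(u_a^1,u_{a'})$. By the Fredholm alternative
there is $\psi_a\in H_0$, linear in $a$, such that with
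$W_a=u_a^1+\psi_a$ the functional
\[
\ell_a(v)=Q_0(W_a,v)+\av{\Sigma_0\nabla u_a\cdot\nabla v},\qquad v\in H^1(\Omega),
\]
vanishes on $H_0$. Testing with even $v$ and using \eqref{eq:u1}, we
see that the even part of $\psi_a$ is $\psi_a^M$.

\emph{The domains.} For $S\in\mathscr B$ let $\Sigma=\Sigma_0+J^{-1}S$.
Let $G_{\delta,S}$ be the image of $\Omega$ under
$(x,z)\mapsto((I+\delta^2\Sigma)^{-1/2}x,\delta z)$. Averages are
preserved, and the full gradient on $G_{\delta,S}$ pulls back to
\[
\nabla_\delta v=\big((I+\delta^2\Sigma)^{1/2}\nabla v,\ \delta^{-1}\partial_zv\big).
\]
Define $U$ by $a\cdot U=U_a=u_a+\delta^2W_a$. By \eqref{eq:cell}, in
the notation of Lemma \ref{lem:mult},
\begin{equation}\label{eq:res}
Q(U_a,v)=\delta^2\Big(\ell_a(v)+\av{(J^{-1}S)\nabla u_a\cdot\nabla v}\Big)+O(\delta^4)\|v\| .
\end{equation}
In particular $r(\delta,S)=O(\delta^2)$ and
$Q(U_a,U_{a'})=\delta^2a\cdot Sa'+O(\delta^4)$.

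A sequence with $\delta\to0$ and $\|v_\delta\|$ bounded has a
subsequence which converges, weakly in $H^1(\Omega)$ and strongly in
$L^2(\Omega)$, to an element of $H_0$. Applied to eigenfunctions, this
shows that $\liminf\lambda_{m+1}$ is at least the corresponding
eigenvalue on $H_0$, which exceeds $\lambda$ (compare \cite{HR}). It
also shows that $\sup_{\|v\|\le1}|\ell_a(v)|\to0$.

So Lemma \ref{lem:mult} applies with $\epsilon_\delta=\delta^2$. Since
$S_\delta\to0$, \eqref{eq:res} gives $r(\delta,S_\delta)=o(\delta^2)$.
Thus $G_\delta=G_{\delta,S_\delta}$ has an eigenmap
$A_\delta(U+E_\delta)$ with $A_\delta\to I$ and
$\|E_\delta\|=o(\delta^2)$. By \eqref{eq:F}, it remains to show that
$\delta^{-2}F_U\to\mathcal T_M$ uniformly.

\emph{The expansion.} Write
$\nabla_\delta U_a=(\nabla u_a+\delta^2N_{a},\,\delta Z_a)$. Here
$|N_a|\le C(1+|\nabla W_a|)$, and
$N_a\to\nabla W_a+\frac12\Sigma_0\nabla u_a$ as $\delta\to0$. The
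quotient $\delta^{-2}(|\nabla_\delta U_a|-|\nabla u_a|)$ is bounded in
modulus by $|N_a|+Z_a^2/(2|\nabla u_a|)$, so it is uniformly
integrable. It converges almost everywhere, also when $a$ varies along
a convergent sequence. Since $\av{u_{a'}|\nabla u_a|}=0$ by parity,
Vitali's theorem gives, uniformly in $a,a'\in\Sp$,
\[
\delta^{-2}a'\cdot F_U(a)\longrightarrow
\av{W_{a'}|\nabla u_a|+u_{a'}\Big(n_a\cdot\big(\nabla W_a+\tfrac12\Sigma_0\nabla u_a\big)
+\frac{Z_a^2}{2|\nabla u_a|}\Big)} .
\]
Discard the terms which are odd in $s$ or in $x$. The term with
$\Sigma_0$ disappears. What remains of $W_{a'}$, $\nabla W_a$ and
$Z_a^2$ is, respectively, $\psi_{a'}^M$, $\nabla\psi_a^M-M\nabla u_a$
and $M\nabla u_a\cdot\nabla u_a$. So the limit is
$a'\cdot\mathcal T_M(a)$.
\end{proof}

\subsection{The range of the first variation}

\begin{lem}\label{lem:dense}
The fields $\mathcal T_M^{\tan}$, with $M$ symmetric, smooth and
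compactly supported in $B$, are dense in $\mathscr X$.
\end{lem}

\begin{proof}
Suppose that a nonzero even tangent measure $\nu$ annihilates them. We
write $\mathcal Dv=\frac12(Dv+Dv^T)$ for the symmetric gradient of a
vector field.

\emph{Step 1: a compatibility condition.} Use
$\xi=\Phi_0(x)/f'(0)$ as a coordinate near $x=0$. Let $\sigma(\xi)$ be
a smooth symmetric matrix field, supported near $0$, with
$\dv_\xi\sigma=0$. Define $M$ by
$h\,D\xi\,M\,D\xi^T\,dx=\sigma\,d\xi$. The right side of \eqref{eq:psi}
is then a multiple of $\int\sigma a\cdot\nabla_\xi v\,d\xi=0$. So
$\Psi^M=0$, and $\mathcal T_M(a)$ is a fixed nonzero multiple of
$\int\xi\,(\sigma a\cdot a)|\nabla u_a|^{-1}d\xi$. Consequently the
matrix field
\[
K(\xi)=\int_\Sp\frac{a\otimes a}{|\nabla u_a|}\;\xi\cdot d\nu(a),
\]
which is analytic near $0$, is orthogonal to all such $\sigma$.

Let $\mathcal W$ be the Saint-Venant operator,
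\[
(\mathcal WK)_{ijkl}=\partial_{ik}K_{jl}+\partial_{jl}K_{ik}
-\partial_{il}K_{jk}-\partial_{jk}K_{il}.
\]
On a ball, its kernel consists exactly of the symmetric gradients.
Since $\mathcal W\mathcal D=0$, we may take $\sigma=\mathcal W^*\chi$
for any test tensor $\chi$. Hence $\mathcal WK=0$. Every homogeneous
Taylor term of $K$ satisfies the same equation, and is therefore the
symmetric gradient of a homogeneous polynomial vector field.

\emph{Step 2: Taylor expansion.} In this step we rescale $f$ so that
$f=r-f_3r^3+f_5r^5+\cdots$. Then $|\xi|=f(r)$. From \eqref{eq:ode} with
$k=1$, and $\lambda\ge m\ge3$,
\[
f_3=\frac{\lambda-1}{2m+4}\ge\frac15,\qquad
4(m+4)f_5=1-2f_3+(2m+4)f_3^2 .
\]
It follows that
\[
4(m+4)(f_3^2-f_5)=(2m+12)f_3^2+2f_3-1\ge\tfrac{18}{25}+\tfrac25-1>0 .
\]
By \eqref{eq:grad}, $1/|\nabla u_a|$ is a constant multiple of
$(r/f)\big(1-E(r)(a\cdot\xi)^2\big)^{-1/2}$, where
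\[
E(r)=\frac{1-(rf'/f)^2}{f^2}
=4f_3\Big(1+\frac{2(f_3^2-f_5)}{f_3}r^2+O(r^4)\Big)
\]
and $r/f=1+f_3r^2+O(r^4)$. The binomial series now gives
\begin{equation}\label{eq:K}
K=\sum_{j\ge0}C_j\big(1+\rho_j|\xi|^2+O(|\xi|^4)\big)K_j,\qquad
K_j=\int(a\cdot\xi)^{2j}\,a\otimes a\;\xi\cdot d\nu(a),
\end{equation}
with $C_j>0$ and $\rho_j=f_3+2j(f_3^2-f_5)/f_3>0$.

Let $P_j(\xi)=\int(a\cdot\xi)^{2j+2}d\nu(a)$. Then $\dv P_j=0$, since
$\nu$ is tangent. Direct differentiation shows that
\[
(2j+2)(2j+1)K_j=\mathcal D\big(\nabla(\xi\cdot P_j)-2P_j\big),
\]
where from now on derivatives are taken in $\xi$. As $\nu$ is even and
nonzero, there is a least $j$ with $P_j\ne0$. Put
\[
P=P_j,\qquad d=2j+2,\qquad\Lambda=\xi\cdot P,\qquad v=\nabla\Lambda-2P .
\]
The term of degree $2j+3$ in \eqref{eq:K} is
$C_j\rho_j|\xi|^2K_j+C_{j+1}K_{j+1}$. By Step 1, and because
$\rho_j\ne0$,
\begin{equation}\label{eq:sym}
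|\xi|^2\,\mathcal Dv=\mathcal D\tilde v
\end{equation}
for a homogeneous polynomial vector field $\tilde v$ of degree $d+2$.

\emph{Step 3: \eqref{eq:sym} forces $P=0$.} Let
$p=\xi\cdot v=(d-1)\Lambda$. Euler's identity gives
\[
2(\mathcal Dv)\xi=(d-1)v+\nabla p,\qquad\xi\cdot(\mathcal Dv)\xi=d\,p .
\]
The corresponding identities for $\tilde v$, together with
\eqref{eq:sym}, yield $\xi\cdot\tilde v=\frac d{d+2}|\xi|^2p$, and then
\[
(d+1)\tilde v=|\xi|^2\Big((d-1)v+\frac2{d+2}\nabla p\Big)-\frac{2d}{d+2}\,p\,\xi .
\]
Apply $\mathcal D$, and evaluate at a nonzero point of the complex cone
$\sum_i\xi_i^2=0$. There $\mathcal D\tilde v=0$ by \eqref{eq:sym}, so
\[
\xi\otimes R+R\otimes\xi=\frac{2d}{d+2}\,p\,I,\qquad
R=(d-1)v+\frac{2-d}{d+2}\nabla p .
\]
The left side has rank at most $2<m$. Hence $p=0$, and then $R=0$, on
the cone. The polynomial $|\xi|^2=\sum_i\xi_i^2$ is irreducible, so it
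divides $p$ and $R$. Equivalently, it divides
\[
\Lambda\qquad\text{and}\qquad P-\frac2{d+2}\nabla\Lambda .
\]

If $j\ge1$, then $\Delta P=d(d-1)P_{j-1}=0$, and so
$\Delta\Lambda=2\dv P+\xi\cdot\Delta P=0$. A harmonic polynomial
divisible by $|\xi|^2$ is zero. Thus $\Lambda=0$, and then $P=0$.

If $j=0$, then $\Lambda=|\xi|^2l(\xi)$ with $l$ linear, and
$P=l(\xi)\xi+|\xi|^2v_0$ with $v_0$ a constant vector. The relation
$\xi\cdot P=\Lambda$ gives $v_0=0$, and then $0=\dv P=(m+1)l$. Again
$P=0$.

In both cases this contradicts the choice of $j$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop} for $n=m+1$}

By Lemma \ref{lem:dense}, choose a smooth compactly supported $M$ with
$|\mathcal T_M^{\tan}-Y|<\eta/2$. We replace $M$ by a field of the form
$\nabla g\otimes\nabla g$ by means of fast oscillations, as in Nash's
construction of isometric embeddings \cite{Na}.

Let $\chi\in C_c^\infty(B)$ be radial and equal to $1$ on the support
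of $M$. Let $v_k$ run over the coordinate vectors $e_i$ and the vectors
$e_i\pm e_j$, $i<j$. The matrices $v_k\otimes v_k$ span the symmetric
matrices, and their sum is a positive multiple of $I$. So for a large
constant $C$ there are $\alpha_k\in C_c^\infty(B)$ with
$M+C\chi^2I=\sum_k\alpha_k^2\,v_k\otimes v_k$. Put
\[
g_N(x)=\frac{\sqrt2}N\sum_k\alpha_k(x)\sin(Nv_k\cdot x).
\]
The fields $M_N=\nabla g_N\otimes\nabla g_N$ are uniformly bounded and
converge weakly-$*$ to $M+C\chi^2I$. By \eqref{eq:psi} the functions
$\Psi^{M_N}$ converge weakly in $H_0$ to $\Psi^{M+C\chi^2I}$. Hence
\[
\mathcal T_{M_N}\longrightarrow\mathcal T_{M+C\chi^2I}=\mathcal T_M
\]
pointwise on $\Sp$. The convergence is uniform, because $a\mapsto n_a$
is continuous into $L^2$, which makes the $\mathcal T_{M_N}$
equicontinuous. Fix $N$ with $|\mathcal T_{M_N}^{\tan}-Y|<\eta$.

Now take $g=tg_N$, with $t>0$ so small that $\Omega$ is strictly convex
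and $|g|<\frac14$. The domains $G_\delta$ of Lemma \ref{lem:exp} are
then strictly convex. For small $\delta$, property (i) holds with
$\mu=(t\delta)^{-2}$.

For (ii) we may assume that $\gamma$ is smooth. Along the path
$(\frac12\gamma(\cdot),0)$ in $\Omega$ we have $[\Phi_0]=\gamma$. Since
$\Phi_\delta\to\Phi_0$ in $H^1(\Omega)$, Fubini's theorem provides
small translates of this path on which $\Phi_\delta-\Phi_0\to0$ in
$H^1(0,1)$, and hence uniformly. This gives (ii).

For (iii), the derivative of $\Phi_0$ in the direction $(\zeta,0)$
equals $f'(0)\zeta$ at the origin. By convergence in $H^1(\Omega)$, the
same derivative of $\Phi_\delta$ is as close as we wish to
$f'(0)\zeta$ at some nearby point. It is a positive multiple of a
directional derivative in $G_\delta$. This proves Proposition
\ref{prop}, and with it Theorems \ref{thm:1} and \ref{thm:2}. \qed

\end{document}
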